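# SHARP EXPONENTIAL BOUNDS FOR THE MULTIPLIER RULE OF OPTIMIZATION PROBLEMS WITH VARIATIONAL INEQUALITY CONSTRAINTS OVER SIMPLE CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kuhn–Tucker type condition and the no nonzero abnormal multiplier constraint qualification of Ye are studied for smooth data and polyhedral convex sets. For a complementarity constraint with $k$ degenerate indices, both split into $3^k$ cases. It is shown that the multiplier set nevertheless has at most $2^k$ connected components, and that $2^k$ directions suffice to prove it empty. Both bounds are attained. For products of simple cones with $p$ inequalities in all, the corresponding bound is $\beta^p$ with $\beta=(1+\sqrt{17})/2$, and examples attain it up to a polynomial factor. Under the strong exponential time hypothesis, neither condition can be tested in time $(\beta-\epsilon)^p$ times a polynomial, even for affine data, for which local optimality itself can be tested in time $2^p$ times a polynomial. An application to bilevel programming is given.

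**Key words.** variational inequality constraints, M-stationarity, constraint qualifications, coderivatives, polyhedral cones, lower bounds

**AMS subject classifications.** 90C33, 49J53, 52B05, 68Q17

## 1. Introduction

Consider the optimization problem with variational inequality constraints

$$
\text{(OPVIC)}\qquad \min f(x,y)\quad\text{s.t.}\quad \psi(x,y)\le 0,\quad (x,y)\in C,\quad 0\in F(x,y)+N(y,\Omega).
$$

Throughout, $f:R^{n+m}\to R$, $\psi:R^{n+m}\to R^d$ and $F:R^{n+m}\to R^m$ are $C^1$, and $C$ and $\Omega$ are polyhedral convex sets. Fix a feasible point $(\bar x,\bar y)$. For $\lambda\in\{0,1\}$, let $\mathcal M^\lambda$ be the set of $(\gamma,\eta)\in R^d_+\times R^m$ such that $\langle\psi(\bar x,\bar y),\gamma\rangle=0$ and

$$
0\in\lambda\nabla f+\nabla\psi^\top\gamma+\nabla F^\top\eta+\{0\}\times D^*N_\Omega(\bar y,-F(\bar x,\bar y))(\eta)+N((\bar x,\bar y),C),
$$

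where $D^*$ is the Mordukhovich coderivative. The Kuhn–Tucker type condition (KT), now usually called M-stationarity, says that $\mathcal M^1\ne\emptyset$. The no nonzero abnormal multiplier constraint qualification (NNAMCQ) says that $\mathcal M^0=\{0\}$. Ye [18] showed that a local solution satisfies (KT) if (NNAMCQ) holds or if $\psi$ and $F$ are affine.

Both conditions are disjunctive. When $\Omega=R^a\times R^b_+$ and there are $k$ degenerate indices, the explicit forms in [18, Propositions 3.7 and 4.5] and in Outrata [14] run through the $3^k$ partitions of these indices into three sets. When $\Omega$ has $p$ active inequalities, the formulas of Dontchev and Rockafellar [5] and of Henrion, Mordukhovich, and Nam [8] run through up to $3^p$ pairs of faces or index sets.

A reduction is known when there is no variable $x$ and no constraint besides the variational inequality. Then (NNAMCQ) is equivalent to strong regularity [5], which Robinson's criterion [15] tests by one determinant for each face of the critical cone. Even this case is co-NP-hard, by Coxson's theorem on P-matrices [4]. Related hardness results for stationarity are due to Tian and So [17]. The methods of Gfrerer [6] and of Benko and Gfrerer [2] avoid the enumeration by returning either a multiplier or a feasible descent direction of the linearized problem, but the second outcome leaves (KT) undecided.

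In this paper we ask how far the enumeration can be reduced. We measure it in three ways:

- the number of connected components of $\mathcal M^1$;
- the number of directions needed to prove that $\mathcal M^1$ is empty;
- the time needed to check a proof that (KT) fails or that (NNAMCQ) holds.

In terms of $k$ or $p$ alone, we know of no earlier upper bound better than the number of cases.

For complementarity constraints we show that all three quantities are at most $2^k$, the third up to a polynomial factor, and that the first two can equal $2^k$. Since $R^k_+$ has $2^k$ faces, one might expect that one case for each face always suffices. Our main example shows that it does not. Call a pointed cone *simple* if its active constraints are linearly independent away from the origin. For products of simple cones with $p$ inequalities in all, we prove the same three bounds with $2^k$ replaced by $\beta^p$, where

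$$
\beta=\frac{1+\sqrt{17}}2=2.5615\ldots.
$$

For every $p\ge3$ we construct a problem with affine data, a strongly monotone variational inequality over a simple cone with $p$ inequalities, and at least $\beta^{p-2}/p^3$ isolated multipliers at its unique solution. The cone has at most $2^p$ faces. Under the strong exponential time hypothesis it follows that, for affine data, the necessary condition (KT) is exponentially harder to test than local optimality.

Our upper bounds do not cover arbitrary polyhedral cones. The time bounds among them concern checking a proof, not finding one.

The closest result to the bound $2^k$ that we know lies outside optimization. Adiprasito et al. [1] bounded colorful simplicial depth using homology modulo two, and deduced that $d-1$ balanced three-leaved fans in general position in $R^d$ meet in at most $1+2^{d-1}$ maximal cones. We need arbitrary convex sets and no general position, and we use a rank argument instead. It rests on the low rank of the matrix recording whether two words differ in every position, a fact also used for graph coloring by Jansen and Nederlof [10]. Lemma 3.4 extends an argument of Harder [7].

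Section 2 reduces the questions to convex geometry. Section 3 treats complementarity constraints. Section 4 contains the main example and the results for simple cones. Section 5 concerns bilevel programming.

We use the following notation. Derivatives are evaluated at $(\bar x,\bar y)$, $M$ is the index set of the active components of $\psi$, and $T(\cdot,\cdot)$ is the tangent cone. For a cone $Q$, we put $Q^*=\{v:\langle v,u\rangle\ge0\ \forall u\in Q\}$. Faces are nonempty, and an extreme ray is identified with a fixed generator.

## 2. Preliminaries

For a polyhedral convex cone $K$, put

$$
\Lambda(K):=\bigcup_{E\subseteq G}(G-E)\times(G-E)^*,
$$

where $E$ and $G$ are faces of $K$.

PROPOSITION 2.1 (see [5, proof of Theorem 2]). *Let $K=T(\bar y,\Omega)\cap F(\bar x,\bar y)^\perp$ be the critical cone. Then $\xi\in D^*N_\Omega(\bar y,-F(\bar x,\bar y))(\eta)$ if and only if $(-\eta,-\xi)\in\Lambda(K)$.*

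Hence $\mathcal M^\lambda$ is the image of $A^\lambda\cap(\Lambda(K)\times R^d)$ under the map $(u,v,\gamma)\mapsto(\gamma,-u)$, where $A^\lambda$ is the convex polyhedron defined by $\gamma\ge0$, $\langle\psi(\bar x,\bar y),\gamma\rangle=0$ and

$$
0\in\lambda\nabla f+\nabla\psi^\top\gamma-\nabla F^\top u-(0,v)+N((\bar x,\bar y),C).
$$

Up to the order of coordinates, $\Lambda(K_1\times K_2)=\Lambda(K_1)\times\Lambda(K_2)$. For a subspace $S$ we have $\Lambda(S)=S\times S^\perp$. For an invertible matrix $U$, the set $\Lambda(UK)$ is the image of $\Lambda(K)$ under $(u,v)\mapsto(Uu,U^{-\top}v)$.

In suitable coordinates, the critical cone is the product of a subspace and a pointed cone with nonempty interior in some $R^k$. We call the latter the *reduced critical cone*. For $\Omega=R^a\times R^b_+$ it is $R^k_+$, where $k$ is the number of degenerate indices, that is, of $i>a$ with $\bar y_i=F_i(\bar x,\bar y)=0$.

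DEFINITION 2.2. *A descent direction is a vector $w=(w_x,w_y)\in T((\bar x,\bar y),C)$ with $\nabla\psi_Mw\le0$ and $\langle\nabla f,w\rangle<0$. A set $W$ of descent directions refutes* (KT) *if for every $(u,v)\in\Lambda(K)$ some $w\in W$ satisfies*

$$
\langle u,\nabla Fw\rangle+\langle v,w_y\rangle\ge0. \tag{2.1}
$$

On $A^1$ the left side of (2.1) is at most $\langle\nabla f,w\rangle<0$. Thus a refuting set does prove that (KT) fails.

LEMMA 2.3. *Suppose that $\Lambda(K)$ is covered by $h$ polyhedral convex cones $Q$, each with $A^1\cap(Q\times R^d)=\emptyset$. Then at most $h$ descent directions refute* (KT).

*Proof.* For each $Q$, the vector $-\nabla f$ lies outside the polyhedral cone

$$
\{\nabla\psi_M^\top\gamma_M-\nabla F^\top u-(0,v):\gamma_M\ge0,\ (u,v)\in Q\}+N((\bar x,\bar y),C).
$$

Farkas' lemma gives a descent direction satisfying (2.1) on all of $Q$. ∎

In statements about time, the gradients and the inequalities describing $K$ and $T((\bar x,\bar y),C)$ are rational, and $L$ is the length of the input. A property has *certificates checkable in time $t$* if some deterministic algorithm, given the input and an auxiliary string, runs in time $t$ and accepts for at least one string exactly when the property holds.

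The strong exponential time hypothesis (SETH) [9] states that for each $\delta<1$ there is a clause width for which satisfiability of formulas in conjunctive normal form with $n$ variables cannot be decided in time $O(2^{\delta n})$. Its nondeterministic version (NSETH) [3] states the same for checking certificates of unsatisfiability. These hypotheses are used only in Theorem 4.5.

## 3. Complementarity constraints

In this section we replace $3^k$ by $2^k$ and show that no smaller number will do.

The planar set $\Lambda:=\Lambda(R_+)$ is the union of

$$
P_1=R_-\times\{0\},\qquad P_2=\{0\}\times R_-,\qquad P_3=R^2_+.
$$

Let $B_a$ be the convex hull of the two pieces other than $P_a$:

$$
B_1=R_+\times R,\qquad B_2=R\times R_+,\qquad B_3=R^2_-.
$$

Then $\Lambda\cap B_a=\bigcup_{b\ne a}P_b$, and the boundary of $B_a$ lies in the coordinate axes, hence in $\Lambda$. The complement of $\Lambda$ consists of three open quadrants, which we call *gaps*. Each gap lies in the interior of one $B_a$ and misses the other two.

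We work in $R^{2k}\times R^s$ and write $z=(z_1,\dots,z_k,z')$ with $z_i\in R^2$. A subset of $R^{2k}$ is identified with its product with $R^s$. For a word $c\in\{1,2,3\}^k$, put $P_c=\prod_iP_{c_i}$ and $B_c=\prod_iB_{c_i}$. Write $\sigma\sim c$ if $\sigma_i\ne c_i$ for every $i$. In that case $P_\sigma\subseteq B_c$.

LEMMA 3.1. *There are vectors $e_c$, $c\in\{1,2,3\}^k$, spanning a space of dimension $2^k$ over the field $\mathbb F_2$, and a bilinear form on this space, such that*

(i) *$[e_\sigma,e_c]=1$ if and only if $\sigma\sim c$;*

(ii) *$e_c+e_{c'}+e_{c''}=0$ whenever the distinct words $c,c',c''$ agree outside one position.*

*Proof.* The three nonzero vectors $e_1,e_2,e_3$ of $\mathbb F_2^2$ have sum zero, and $\det(e_a,e_b)=1$ exactly when $a\ne b$. Take $e_c=e_{c_1}\otimes\dots\otimes e_{c_k}$ and the $k$th tensor power of the determinant form. ∎

DEFINITION 3.2. *Let $\varphi$ be a strongly convex $C^1$ function on $R^{2k}\times R^s$, and let $z(c)$ be its minimizer over $B_c$. A point is stable if it lies in $\Lambda^k$ and equals $z(c)$ for some $c$. The function $\varphi$ is nondegenerate if at no point $z(c)$ does one of the first $2k$ scalar coordinates vanish together with the corresponding partial derivative.*

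THEOREM 3.3. *Let $\varphi$ be strongly convex and $C^1$.*

(i) *Every local minimizer of $\varphi$ over $\Lambda^k$ is stable.*

(ii) *There are at most $2^k$ stable points.*

(iii) *If $\varphi$ is nondegenerate, there are exactly $2^k$ stable points.*

*Proof.* (i) Let $z$ be a local minimizer and $g=\nabla\varphi(z)$. Then $g'=0$. It suffices to find, for each $i$, a symbol $c_i$ such that

$$
z_i\in B_{c_i},\qquad g_i\in B_{c_i}^*,\qquad\langle g_i,z_i\rangle=0.
$$

If $z_i=0$ or $z_i\in\operatorname{int}P_3$, then $g_i=0$ and we take $c_i=1$. If $z_i=(0,v)$ with $v\ne0$, then $g_i=(t,0)$ for some $t$. When $t\ge0$, take $c_i=1$. When $t<0$, local minimality forces $v<0$, and we take $c_i=3$. The case $z_i=(u,0)$ is symmetric.

(ii) Let $z^1,\dots,z^q$ be distinct stable points with $\varphi(z^1)\le\dots\le\varphi(z^q)$. Choose $c^j$ with $z^j=z(c^j)$. Since $z^j\in\Lambda^k\cap B_{c^j}$, there is $\sigma^j\sim c^j$ with $z^j\in P_{\sigma^j}$.

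If $i<j$ and $\sigma^i\sim c^j$, then $z^i\in B_{c^j}$, which contradicts the uniqueness of the minimizer $z^j$. Hence the matrix $([e_{\sigma^i},e_{c^j}])$ is triangular with unit diagonal. Its rank $q$ is at most $2^k$.

(iii) Order the words by decreasing $\varphi(z(c))$. Among words of equal value, put those with fewer symbols $1$ first. Let $\mathcal T$ consist of the words $c$ for which $e_c$ is not spanned by the vectors of earlier words. Then $|\mathcal T|=2^k$.

We claim that for $c\in\mathcal T$ and every $i$,

$$
z_i(c)\in\operatorname{bd}B_{c_i},\qquad\text{or else}\qquad z_i(c)\in\operatorname{int}P_3\ \text{ and }\ c_i=2. \tag{3.1}
$$

Suppose that $z_i(c)\in\operatorname{int}B_{c_i}$. Then $z(c)$ remains the minimizer when the $i$th constraint is dropped. By nondegeneracy, $z_i(c)$ lies on neither axis. Each of the two words $c'$ that differ from $c$ only at $i$ satisfies $\varphi(z(c'))\ge\varphi(z(c))$, and the inequality is strict if $z_i(c)$ lies in a gap. Thus both words precede $c$ if $z_i(c)$ lies in a gap or if $c_i=1$. This is impossible by Lemma 3.1(ii), and (3.1) follows. In particular, $z(c)$ is stable.

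Finally, suppose that $c,c'\in\mathcal T$ give the same point $z$ and that $c_i\ne c'_i$. The $i$th block of $\nabla\varphi(z)$ lies in $B_{c_i}^*\cap B_{c'_i}^*=\{0\}$. Hence $z_i$ lies on neither axis, and (3.1) gives $c_i=c'_i=2$, a contradiction. The $2^k$ points $z(c)$, $c\in\mathcal T$, are therefore distinct. ∎

For $\sigma=(3,\dots,3)$ the next lemma is due to Harder [7, Lemma 3.2], whose least norm argument we follow.

LEMMA 3.4. *Let $A$ be a closed convex set that misses $\Lambda^k$. For every word $\sigma$ there is $c\sim\sigma$ with $A\cap B_c=\emptyset$.*

*Proof.* Otherwise, for each $c\sim\sigma$ let $z^c$ be the point of least norm in $A\cap B_c$, and choose $c$ with $\|z^c\|$ largest. Some block $z^c_i$ lies in a gap. Hence $z^c$ is still the unique point of least norm when the $i$th constraint is dropped.

Obtain $c'\sim\sigma$ by replacing $c_i$ with the symbol different from $c_i$ and $\sigma_i$. The gap misses $B_{c'_i}$, so $z^{c'}\ne z^c$. Therefore $\|z^{c'}\|>\|z^c\|$, a contradiction. ∎

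THEOREM 3.5. *Let $A\subseteq R^{2k}\times R^s$ be closed and convex.*

(a) *The set $A\cap\Lambda^k$ has at most $2^k$ connected components.*

(b) *If $A\cap\Lambda^k=\emptyset$, then $\Lambda^k$ is covered by at most $2^k$ cones $B_c$ that miss $A$.*

(c) *For rational polyhedra $A=\{z:Hz\le b\}$, the property $A\cap\Lambda^k=\emptyset$ has certificates checkable in time $2^kL^{O(1)}$.*

*Proof.* (a) The set is a finite union of closed convex sets, so it has finitely many components. Intersecting $A$ with a closed ball that meets all of them does not decrease their number. We may therefore assume that $A$ is compact.

Choose pairwise disjoint compact neighborhoods $U_j$ of the components. The function $d(\cdot,A)^2$ is convex and $C^1$, and it is bounded away from zero on each $\Lambda^k\cap\operatorname{bd}U_j$. For small $\epsilon>0$, the minimum of $d(z,A)^2+\epsilon\|z\|^2$ over $\Lambda^k\cap U_j$ is thus attained in the interior of $U_j$. Each $U_j$ then contains a local minimizer over $\Lambda^k$, and Theorem 3.3 applies.

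(b) From the vectors $e_c$ with $A\cap B_c=\emptyset$, select a basis of their span. It has at most $2^k$ members. For each $\sigma$, the functional $[e_\sigma,\cdot]$ is nonzero on this span by Lemma 3.4. It is therefore nonzero on a selected vector $e_c$, and then $P_\sigma\subseteq B_c$.

(c) Put $\pi(z)=\|(Hz-b)_+\|^2$. The standard size estimates for linear programs [16, Chapter 10] give an integer $\Delta=2^{L^{O(1)}}$, computable from $L$, with the following property. For each $\sigma$, either $A\cap P_\sigma$ has a point of norm at most $\Delta$, or $\pi\ge1/\Delta$ on $P_\sigma$.

For $\|\hat z\|\le1$ define

$$
\varphi(z)=\pi(z)+\epsilon\|z-\hat z\|^2,\qquad\epsilon=1/(5\Delta^3).
$$

Since $\epsilon(\Delta+1)^2<1/\Delta$, we have $A\cap\Lambda^k=\emptyset$ if and only if $\min_{\Lambda^k}\varphi\ge1/\Delta$.

A certificate consists of such a vector $\hat z$, of polynomial length, and $2^k$ words $c$. The verifier computes the points $z(c)$ exactly by convex quadratic programming, each in polynomial time [11]. It checks that they are distinct, lie in $\Lambda^k$, and have values at least $1/\Delta$. If so, Theorem 3.3(i) and (ii) show that a global minimizer over $\Lambda^k$ is among them. The verifier is therefore sound.

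By Theorem 3.3(iii), it remains to find a short $\hat z$ for which $\varphi$ is nondegenerate. Suppose that nondegeneracy fails at $z=z(c)$ in the scalar coordinate $l$. Let $I$ index the rows violated by $z$, and let $J\ni l$ index the zeros among its first $2k$ coordinates. Then

$$
\hat z=z+\epsilon^{-1}H_I^\top(H_Iz-b_I)-(2\epsilon)^{-1}\nabla\varphi(z).
$$

Here $z$ is supported outside $J$, and $\nabla\varphi(z)$ is supported in $J\setminus\{l\}$. Hence $\hat z$ lies in a proper affine subspace determined by $(I,J,l)$. There are $2^{O(L)}$ such subspaces. They cannot cover a grid whose number of values per coordinate exceeds their number, so a suitable $\hat z$ of polynomial length exists. ∎

We now return to (OPVIC). A *chart of weight $2^j$* is the image, under an invertible linear map of $R^{2m}$, of a set $\Lambda^j\times Q$, where $Q$ is a polyhedral convex cone. The value $j=0$ is allowed.

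COROLLARY 3.6. *Suppose that $\Lambda(K)$ is a union of charts of total weight $\omega$.*

(a) *The set $\mathcal M^1$ has at most $\omega$ connected components.*

(b) *If* (KT) *fails, it is refuted by at most $\omega$ descent directions.*

(c) *If the charts are given by rational data of polynomial length, then the failure of* (KT) *and the validity of* (NNAMCQ) *have certificates checkable in time $\omega L^{O(1)}$.*

*For $\Omega=R^a\times R^b_+$ with $k$ degenerate indices, these statements hold with $\omega=2^k$.*

*Proof.* In each chart, add the constraints defining $Q$ to those of $A^\lambda$ and apply Theorem 3.5. For (a), the number of components of a union is at most the sum of the numbers for its members, and it does not increase under a continuous map. For (b), use Lemma 2.3 with the cones $B_c\times Q$.

For (c), treat the multipliers describing $N((\bar x,\bar y),C)$ as extra coordinates. Condition (NNAMCQ) says that no element of the cone $\mathcal M^0$ has a component equal to $1$ or $-1$. This amounts to $2(d+m)$ emptiness statements for each chart.

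In the complementarity case, $\Lambda(K)$ is a single chart of weight $2^k$. ∎

*Remark.* In the complementarity case, the direction attached to a word $c$ has $((\nabla Fw)_i,(w_y)_i)$ in $R_+\times\{0\}$, $\{0\}\times R_+$ or $R^2_-$, according to the symbol at the degenerate index $i$. The first two possibilities describe ordinary feasible directions. The third does not, and it is what allows the failure of (KT) to be expressed by directions alone.

All our lower bounds come from the following notion.

DEFINITION 3.7. *A finite family $Z$ of points $z^j=(u^j,v^j)\in\Lambda(K)$ is isolated if a convex combination $\sum_j\gamma_jz^j$ belongs to $\Lambda(K)$ only when $\gamma$ is a unit vector.*

For any finite family $Z$, consider the problem in the variables $(t,x,y)$

$$
\text{P}(Z)\qquad\min t\quad\text{s.t.}\quad\langle u^j,x+y\rangle+\langle v^j,y\rangle\le t\ \ \forall j,\qquad0\in x+y+N(y,K).
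$$

Its data are affine, and its variational inequality is strongly monotone in $y$. At the origin, Proposition 2.1 gives

$$
\mathcal M^\lambda=\Big\{(\gamma,\eta):\gamma\ge0,\ \sum_j\gamma_j=\lambda,\ \sum_j\gamma_jz^j\in\Lambda(K),\ \eta=-\sum_j\gamma_ju^j\Big\}. \tag{3.2}
$$

In particular, (NNAMCQ) holds there.

LEMMA 3.8. *Let $Z$ be isolated with $|Z|\ge2$, and let $Z'$ be the family of midpoints of pairs of distinct members of $Z$. At the origin, $\mathrm P(Z)$ has exactly $|Z|$ multipliers. For $\mathrm P(Z')$, condition* (KT) *fails at the origin, and every refuting set has at least $|Z|$ members.*

*Proof.* The first assertion follows from (3.2). A convex combination of $Z'$ gives each $z^j$ weight at most $1/2$, so (KT) fails for $\mathrm P(Z')$. If one descent direction satisfied (2.1) at two members of $Z$, the constraint belonging to their midpoint would make its $t$-component nonnegative. This is impossible. ∎

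*Example* 3.9. For $K=R^k_+$, take $Z=\{(-1,0),(0,-1)\}^k$. The open segment between $(-1,0)$ and $(0,-1)$ lies in a gap, so $Z$ is isolated. At a feasible point of $\mathrm P(Z)$, complementarity makes the left side of one of the inequalities zero. The origin is therefore a solution. By Lemma 3.8, the bounds $2^k$ in Corollary 3.6(a) and (b) are attained for every $k\ge1$.

## 4. Variational inequalities over simple cones

In this section we show that the number of faces no longer suffices when linear independence fails, even if it fails at one point only.

DEFINITION 4.1. *A pointed cone $K=\{y\in R^k:\langle a_j,y\rangle\ge0,\ j=1,\dots,p\}\ne\{0\}$ is simple if the vectors $a_j$ active at any nonzero point of $K$ are linearly independent.*

Such a cone has nonempty interior and is the cone over a simple polytope. Let $\rho$ be its number of extreme rays and $\nu$ its number of faces. Let $I(G)$ be the set of indices active on the whole of a face $G$.

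For an extreme ray $r$ we have $|I(r)|=k-1$. The faces $G$ containing $r$ correspond bijectively to the subsets $I(G)$ of $I(r)$, with $\dim G=k-|I(G)|$. Consequently

$$
\nu\le\min\{2^p,\ 1+\rho\,2^{k-1}\}. \tag{4.1}
$$

A face may contain many extreme rays. The following construction gives it a separate multiplier for many of them.

THEOREM 4.2. *Let $K$ be simple and $k\ge3$. Then $\Lambda(K)$ contains an isolated family $Z$ with*

$$
|Z|\ge\frac\rho p\binom{k-1}{\lfloor k/2\rfloor}\ge\frac{\rho\,2^{k-1}}{kp}.
$$

*Moreover, there is a point $z^0$ such that the origin is the unique solution of $\mathrm P(Z\cup\{z^0\})$ and its multiplier set has at least $|Z|$ isolated points. If the $a_j$ are rational, all these points can be taken rational.*

*Proof.* Put $\ell=\lfloor k/2\rfloor+1$, so that $2\le\ell\le k-1$. There are $\rho\binom{k-1}{\ell-1}$ pairs $(r,G)$ in which $G$ is a face of dimension $\ell$ and $r$ is an extreme ray of $G$.

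Since $G$ is pointed, it has a facet that does not contain $r$. This facet is nonzero, so its active set is $I(G)\cup\{i\}$ for some $i\notin I(r)$. One index $i$ occurs in this way for at least the fraction $1/p$ of the pairs. Fix this $i$, and let $\Pi$ be the set of these pairs.

Choose a relative interior point $y^G$ of every face $G$. For $(r,G)\in\Pi$, subtract a small positive multiple of $r$ from a relative interior point of the facet just described. This gives a vector $u^{r,G}$ with

$$
\langle a_j,u^{r,G}\rangle\ \begin{cases}<0,&j=i,\\=0,&j\in I(G),\\>0&\text{otherwise.}\end{cases} \tag{4.2}
$$

Put

$$
v^{r,G}=\sum_{j\in I(r)\setminus I(G)}a_j-\mu\sum_{j\in I(G)}a_j.
$$

If a face $G'$ strictly contains $G$, then $\sum_{j\in I(G)}\langle a_j,y^{G'}\rangle>0$. We may therefore take $\mu$ so large that

$$
\langle v^{r,G},y^{G'}\rangle<0\qquad\text{whenever }(r,G)\in\Pi\text{ and }G'\supsetneq G. \tag{4.3}
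$$

Let $Z$ be the family of points $(u^{r,G},v^{r,G})$, $(r,G)\in\Pi$.

*The points belong to $\Lambda(K)$.* Since $\langle a_i,r\rangle>0$, (4.2) gives $u^{r,G}+tr\in G$ for large $t$. The vector $v^{r,G}$ is nonnegative on $G$ and orthogonal to $r$. Hence the point lies in $(G-R_+r)\times(G-R_+r)^*$.

*The family is isolated.* Suppose that a convex combination $(u,v)$ lies in $(G'-E)\times(G'-E)^*$ for faces $E\subseteq G'$. Let $\Pi'$ be the set of pairs with positive weight. Note that $v$ is nonnegative on $G'$ and vanishes on $E$. Since $\langle a_i,u\rangle<0$, we have $u\notin K$, and so $E\ne\{0\}$.

If $j\in I(G')$, then $\langle a_j,u\rangle=0$. Hence $j\ne i$, and (4.2) shows that $j\in I(G)$ for all $(r,G)\in\Pi'$. Thus all these faces $G$ are contained in $G'$. If $\dim G'>\ell$, then (4.3) gives $\langle v,y^{G'}\rangle<0$, which is impossible. Therefore $G=G'$ for all $(r,G)\in\Pi'$.

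Now let $r'$ be an extreme ray of $E$. The number $\langle v,r'\rangle=0$ is a positive combination of the nonnegative numbers

$$
\sum_{j\in I(r)\setminus I(G')}\langle a_j,r'\rangle,\qquad(r,G')\in\Pi'.
$$

All of them vanish. Hence $I(r)\subseteq I(r')$, that is, $r=r'$. Thus $\Pi'$ has a single member.

*The additional point.* Let $z^0=(y^K,\sum_ja_j)$, which lies in $\operatorname{int}K\times\operatorname{int}K^*$. Feasible points have $y\in K$ and $x+y\in K^*$. The constraint belonging to $z^0$ therefore gives $t\ge0$, with equality only at the origin.

It remains to show that the unit vector belonging to $(r,G)\in\Pi$ is still isolated in (3.2). Let $\gamma$ be a nearby weight vector whose combination $(u,v)$ lies in $(G'-E)\times(G'-E)^*$. By (4.2), (4.3) and $\ell<k$, we have $\langle a_i,u\rangle<0$ and $\langle v,y^K\rangle<0$. Hence $G'\ne K$, and $\langle a_j,u\rangle=0$ for some $j\ne i$.

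By (4.2), this forces the weight of $z^0$ to be zero. Since $Z$ is isolated, $\gamma$ is the given unit vector. Finally, all the choices above can be made rational when the $a_j$ are rational. ∎

The next theorem shows that, for every simple cone with $k\ge3$, this construction is optimal up to a factor $O(kp)$.

THEOREM 4.3. *If the reduced critical cone is simple, of dimension $k$ and with $\rho$ extreme rays, then Corollary* 3.6 *applies with $\omega\le\rho2^k+1$.*

*If it is a product of simple cones with $p$ inequalities in all, then Corollary* 3.6 *applies with $\omega\le\beta^p$. When the factors are given and rational, the charts can be listed in time $\beta^pL^{O(1)}$.*

*Proof.* The subspace factor of the critical cone does not affect weights, so let $K$ be simple. If $K$ is linearly isomorphic to $R^k_+$, then $\Lambda(K)$ is one chart of weight $2^k$, and both bounds hold.

Otherwise, separate the pairs $E\subseteq G$ according to whether $E=\{0\}$:

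$$
\Lambda(K)=\bigcup_G(G\times G^*)\ \cup\ \bigcup_r\Lambda(K+Rr).
$$

Here we have used that the faces of $K+Rr$ are the sets $G+Rr$ with $r\in G$. The cone $K+Rr$ is defined by the $k-1$ independent inequalities in $I(r)$, so $\Lambda(K+Rr)$ is a chart of weight $2^{k-1}$. Each $G\times G^*$ is a chart of weight one. By (4.1),

$$
\omega=\nu+\rho2^{k-1}\le\rho2^k+1.
$$

To prove $\omega\le\beta^p$, discard redundant inequalities. Then $k\ge3$ and $p\ge k+1$. Put $t(n,j)=\binom{n-j}{j}4^j$ for $0\le2j\le n$, and $t(n,j)=0$ otherwise. We have

$$
t(n,j)=t(n-1,j)+4t(n-2,j-1)\quad(n\ge2),\qquad\beta^2=\beta+4. \tag{4.4}
$$

Since $\max_jt(4,j)=16$ and $\max_jt(5,j)=48$, induction gives $t(n,j)\le0.44\,\beta^n$ for all $n\ge4$.

By the upper bound theorem [13], a polytope with $p$ facets has at most $\binom{p-j}{j}+\binom{p-j-1}{j-1}$ vertices in dimension $2j$, and at most $2\binom{p-j-1}{j}$ vertices in dimension $2j+1$. Therefore

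$$
\rho2^{k-1}\le\begin{cases}t(p,j)+4t(p-2,j-1),&k-1=2j,\\4t(p-1,j),&k-1=2j+1.\end{cases}
$$

For $p\ge6$ this is at most $0.71\beta^p$, while $\nu\le2^p\le0.23\beta^p$. The remaining cases are $(p,k)=(4,3),(5,3),(5,4)$. There $\rho\le4,5,6$ and $\omega\le32,52,80$, respectively, whereas $\beta^4>43$ and $\beta^5>110$.

A product of charts is a chart, and the weights multiply. This gives the bound for products. The faces and rays of the factors can be listed by examining at most $2^p$ index sets for each factor. ∎

COROLLARY 4.4. *For every $p\ge3$ there is a rational simple cone $K$ with $p$ inequalities such that $\Lambda(K)$ contains a rational isolated family of at least $\beta^{p-2}/p^3$ points. Hence, for simple cones, the bound $\beta^p$ on the numbers of components and of refuting directions is attained up to a factor $O(p^3)$ by problems with affine data. The components occur at a unique solution satisfying* (NNAMCQ).

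*Proof.* By (4.4) and induction, $\sum_jt(n,j)\ge\beta^{n-1}$. Take $n=p-1$. The sum has at most $p$ nonzero terms, and its largest term has $j\ge1$. For this $j$ we have $3\le k:=2j+1\le p$ and

$$
t(p,j)\ge t(p-1,j)\ge\beta^{p-2}/p.
$$

Let $K$ be the cone of real polynomials of degree at most $2j$ that are nonnegative at $1,\dots,p$. This is the cone over a dual cyclic polytope. It contains the constant $1$, and any $k$ of the evaluation functionals are linearly independent. Hence $K$ is pointed and simple.

There are $\binom{p-j}{j}$ ways to choose $j$ disjoint pairs $\{s,s+1\}$ in $\{1,\dots,p\}$. For each choice, the polynomial $\prod_s(\tau-s)(\tau-s-1)$ belongs to $K$ and has $k-1$ active constraints, so it generates an extreme ray. Thus $\rho2^{k-1}\ge t(p,j)$. Now apply Theorem 4.2 and Lemma 3.8. ∎

We next compare the cost of the necessary condition with that of optimality. Let $f,\psi,F$ be affine and let $\Omega=\{y:\langle a_j,y\rangle\ge b_j,\ j=1,\dots,p\}$. For each index set $J$, consider the feasible points at which the constraints in $J$ are active and $F$ lies in the cone generated by $\{a_j:j\in J\}$. These $2^p$ polyhedra cover the feasible set. A feasible point is a local solution exactly when it minimizes $f$ over each of those that contain it. Local optimality can therefore be decided in time $2^pL^{O(1)}$.

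THEOREM 4.5. *Let $0<\epsilon<1$. Consider problems with affine $f,\psi,F$, with $C=R^{n+m}$, and with $\Omega$ a given product of simple cones having $p$ inequalities in all.*

(a) *Under* (SETH), *neither* (KT) *nor* (NNAMCQ) *at a given feasible point can be decided in time $(\beta-\epsilon)^pL^{O(1)}$.*

(b) *Under* (NSETH), *neither the failure of* (KT) *nor the validity of* (NNAMCQ) *has certificates checkable in this time.*

*For $\Omega=R^k_+$, the same statements hold with $(2-\epsilon)^k$ in place of $(\beta-\epsilon)^p$.*

*Proof.* We encode blocks of Boolean variables by the states of one fixed gadget, as in [12]. By Corollary 4.4, we can fix a rational simple cone $K_0$ with $p_0$ inequalities and a rational isolated family $z^\alpha=(u^\alpha,v^\alpha)$, $\alpha\in\{0,1\}^b$, such that

$$
2^b>(\beta-\epsilon)^{p_0}.
$$

Given a formula in conjunctive normal form with $n_0$ variables, divide them into $q=\lceil n_0/b\rceil$ blocks of size $b$, adding unused variables if necessary. Write $(s,\alpha)\models e$ if the assignment $\alpha$ to block $s$ makes a literal of clause $e$ true. With $\Omega=K_0^q$, consider

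$$
\begin{aligned}
\min\quad&\sum_st_s-\sum_e\tau_e\\
\text{s.t.}\quad&\langle u^\alpha,x_s+y_s\rangle+\langle v^\alpha,y_s\rangle+\sum_{e:(s,\alpha)\models e}\tau_e\le t_s&&\forall s,\alpha,\\
&\tau_e\ge0&&\forall e,\\
&0\in x_s+y_s+N(y_s,K_0)&&\forall s.
\end{aligned}
$$

At the origin, a member of $\mathcal M^\lambda$ is determined by numbers $\gamma_{s\alpha}\ge0$ such that, for all $s$ and $e$,

$$
\sum_\alpha\gamma_{s\alpha}=\lambda,\qquad\sum_\alpha\gamma_{s\alpha}z^\alpha\in\Lambda(K_0),\qquad\sum_{(s,\alpha)\models e}\gamma_{s\alpha}\ge\lambda.
$$

For $\lambda=1$, the first two conditions select one assignment for each block, and the third says that every clause is satisfied. Thus (KT) holds exactly when the formula is satisfiable.

For $\lambda=0$, all multipliers vanish. Hence, after we add the constraint $\sum_st_s-\sum_e\tau_e\le0$, condition (NNAMCQ) holds exactly when the formula is unsatisfiable.

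These problems have polynomial size, and

$$
(\beta-\epsilon)^{p_0q}=O(2^{\delta n_0}),\qquad\delta=\frac{p_0\log_2(\beta-\epsilon)}b<1.
$$

Since $\delta$ does not depend on the clause width, (a) and (b) follow. For the orthant, take $K_0=R_+$, $b=p_0=1$ and the family $\{(-1,0),(0,-1)\}$. ∎

The worst-case results are collected below. Polynomial factors are omitted, except that the first two entries for $R^k_+$ are exact.

| Reduced critical cone | Components of $\mathcal M^1$ | Refuting directions | Checking a certificate | Deciding (KT) or (NNAMCQ) |
|---|---|---|---|---|
| $R^k_+$ | $2^k$ | $2^k$ | $2^k$, base optimal under (NSETH) | base at least $2$ under (SETH) |
| Product of simple cones | $\beta^p$ | $\beta^p$ | $\beta^p$, base optimal under (NSETH) | base at least $\beta$ under (SETH) |

## 5. Applications to bilevel programming problems

Consider the bilevel program

$$
\text{(BP)}\qquad\min f(x,z)\quad\text{s.t.}\quad\psi(x,z)\le0,\quad(x,z)\in D,\quad z\in\operatorname*{argmin}_{z'}\{g(x,z'):h(x,z')\le0\},
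$$

where $f,\psi$ are $C^1$, $g,h$ are $C^2$, and $D$ is a polyhedral convex set. In [18, Theorem 5.1], the lower level problem is replaced by its Kuhn–Tucker system, and the multiplier rule is applied to the resulting complementarity constraint.

If $g$ is convex in $z$ and the lower level feasible set is a fixed polyhedron $\Omega$, the rule can also be applied directly to $0\in\nabla_zg(x,z)+N(z,\Omega)$. This introduces no lower level multipliers. Nevertheless it can give an exponentially more complicated condition.

THEOREM 5.1. (a) *Let $\bar u$ be a lower level multiplier at a feasible point $(\bar x,\bar z)$ of* (BP), *and let $k$ be the number of indices with $\bar u_i=h_i(\bar x,\bar z)=0$. The multiplier set $\mathcal M^1$ of the Kuhn–Tucker reformulation has at most $2^k$ connected components.*

(b) *For every $p\ge3$ there is a problem* (BP) *with linear upper level data, a strongly convex quadratic lower level problem with $p$ fixed linear constraints, and a unique solution, with the following property. At the solution, the Kuhn–Tucker reformulation has at most $2^p$ components of multipliers, while the direct formulation has at least $\beta^{p-2}/p^3$ isolated multipliers.*

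*Proof.* The reformulation is an (OPVIC) with $\Omega=R^a\times R^b_+$ and $k$ degenerate indices, so (a) follows from Corollary 3.6.

For (b), take the cone $K$ of Corollary 4.4 and the problem $\mathrm P(Z\cup\{z^0\})$ of Theorem 4.2. Its variational inequality says exactly that $y$ minimizes $\frac12\|x+y\|^2$ over $K$. It is therefore the direct formulation of a bilevel program of the stated kind. The lower bound follows from Theorem 4.2 and Corollary 4.4, and the upper bound from (a). ∎
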